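# Robust Conditional Probabilities on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise marginals of a distribution imply model-free lower bounds on its conditional probabilities. Wald and Globerson found the best such bound when the marginals form a tree. For graphs with cycles they suggested using a maximum spanning tree and the local marginal polytope, with no guarantee of tightness.

We prove sharp guarantees for both tools on every graph with binary variables. The spanning tree bound on a multiclass conditional probability is attained by a distribution whose marginals are all within a factor of 2 of the given ones. Unless P = NP, no efficiently computable bound achieves a smaller factor, and with ternary features none achieves any constant factor. For a union of subcubes, the local polytope bound is at most $1/\varepsilon$ times the best bound that tolerates relative error $\varepsilon$ in the marginals. This factor is also optimal unless P = NP.

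## 1 Introduction

A classifier that labels an input $x$ by $y$ should come with evidence that $p^*(y\mid x)$ is large, where $p^*$ is the distribution of the data. Wald and Globerson [1] proposed to obtain this evidence from pairwise marginals alone, by minimizing $p(y\mid x)$ over all distributions that share them. They solved this problem when the observed pairs form a tree. A dataset, however, supplies marginals for any pairs we choose. It is therefore natural to ask how much is lost by keeping only a tree, and whether an efficient method can recover it.

An example shows that the loss can be total. With probability $0.98$, let the bits $X_1,\dots,X_n$ all be zero. Otherwise, let exactly one of $X_1,X_2$, chosen uniformly, equal one, and let the remaining bits be independent fair coins. The pairwise marginals reveal that $X_1X_2=0$ and that, for $i\ge3$,
$$\mathbb P[X_i=1]=\mathbb P[X_i=X_1=1]+\mathbb P[X_i=X_2=1].$$
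They therefore force $\mathbb P[X=0]=0.98$. Yet for $n\ge199$, no spanning tree gives a positive lower bound.

The stronger conclusion is fragile. Moving mass $0.005\varepsilon$ from the zero vector to each of many unit vectors changes every marginal by a relative error of at most $\varepsilon$. For large $n$, this can remove all the mass from the zero vector.

We show that *every* advantage over the spanning tree disappears once the marginals may change by a factor of two, whatever the graph and the number of variables. We also show that two is the threshold for efficient computation. In this sense, a formula that requires one run of Kruskal's algorithm is optimal among all polynomial-time bounds. We then prove a similarly sharp result for the local marginal polytope and apply it to structured prediction.

## 2 Problem Setup

Let $G=(V,E)$ be a connected graph with at least one edge. Each vertex carries a variable, which is binary unless stated otherwise. We consider two settings.

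- In the *multiclass* setting, the vertices are the features $X_i$, and the label $Y$ takes values in any finite set. We are given $\mu_{ij}(x_i,x_j,y)$ for $ij\in E$.
- In the *structured* setting, both the features and the binary labels $Y_1,\dots,Y_r$ are vertices. Writing $z=(x,y)$, we are given $\mu_{ij}(z_i,z_j)$ for $ij\in E$. We also use this form when there are no labels.

For a nonnegative measure $q$, let $|q|$ be its total mass and $\mu^q$ its vector of edge marginals. Inequalities between vectors are entrywise, so they pass to single-vertex marginals by summation. We write $\delta_z$ for the unit mass at $z$.

As in [1], we assume that $\mu=\mu^{p^*}$ for some unknown distribution $p^*$. We denote by $\mathcal P(\mu)$ the set of all distributions with these marginals. For $K\ge1$ and $\varepsilon\in[0,1]$, define two larger convex sets of distributions:
$$\mathcal Q_K(\mu)=\{q:\ \mu/K\le\mu^q\le K\mu\},\qquad \mathcal P_\varepsilon(\mu)=\{q:\ (1-\varepsilon)\mu\le\mu^q\le(1+\varepsilon)\mu\}.$$
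In both sets, rare patterns stay rare and impossible patterns stay impossible.

### 2.1 The Distortion of a Robust Bound

Fix $x$ and $y$, and assume that some $p\in\mathcal P(\mu)$ has $p(x)>0$. Define
$$R_K=\inf\{q(y\mid x):\ q\in\mathcal Q_K(\mu),\ q(x)>0\}.$$
Thus $R_1$ is the robust conditional probability of [1].

**Definition 1.** A number $b$ is a *bound of distortion $K$* if $R_K\le b\le R_1$.

Such a bound is valid for $p^*$. It is also at least as strong as anything that can be deduced, with unlimited computation, from marginals known up to a factor of $K$.

For an event $U$, we will also study
$$W_\varepsilon(U)=\max_{q\in\mathcal P_\varepsilon(\mu)}q(U).$$

## 3 Related Work

Bounding the probability of an event from low-order marginals goes back to Boole, and Hailperin [3] wrote the problem as an exponentially large LP. Hunter [4] and Worsley [5] introduced the spanning tree bound on the probability of a union. It is tight when the graph is a tree, in the form proved by Fromer and Globerson [2], and when the events are pairwise independent [6]. Exact bounds on trees are also known for conditional probabilities [1] and for sums [7].

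For general graphs, increasingly strong polynomial-time bounds have been developed [8, 9]. Kaski, Mannila and Mohapatra [10] recently proved that the optimal bounds on a union are NP-hard to compute, even for marginals known to be realizable. Linial and Nisan [11] studied how accurately partial or approximate intersection probabilities determine a union. We know of no earlier efficient bound with a dimension-free guarantee of tightness for all graphs and all realizable binary marginals.

Our proofs build on three known ideas. The merge tree in Appendix A is the classical dual solution of the greedy algorithm [12]. Completing a fractional solution with a known integral one is due to Hochbaum, Megiddo, Naor and Tamir [13], for integer programs with two variables per inequality. Finally, our binary hardness results start from the connection to fractional coloring used in [10].

## 4 Calculating Robust Probabilities on Graphs with Cycles

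We begin with the multiclass setting, where the bound has a closed form. We then turn to general events and to structured prediction. All proofs appear in the appendix.

### 4.1 Closed Form for Multiclass Problems

For a spanning tree $T$ of $G$, let $d_i^T$ be the degree of $i$ in $T$. Define
$$I_G(x,y;\mu)=\max_T\Big[\sum_i(1-d_i^T)\mu_i(x_i,y)+\sum_{ij\in T}\mu_{ij}(x_i,x_j,y)\Big]_+ ,\tag{1}$$
$$M=\sum_{\bar y\ne y}\min_{ij\in E}\mu_{ij}(x_i,x_j,\bar y),\qquad B=\frac{I_G(x,y;\mu)}{I_G(x,y;\mu)+M},\tag{2}$$
with $B=1$ if $M=0$. The maximum in (1) is attained by a maximum spanning tree for the weights $\mu_{ij}(1-x_i,1-x_j,y)$. When $G$ is a tree, $B=R_1$ by [1]. Our main result removes the assumption on $G$.

**Theorem 4.1.** *For binary features on any connected graph, $B$ is a bound of distortion 2. Moreover, some $q\in\mathcal Q_2(\mu)$ satisfies $q(y\mid x)=B$.*

The difficulty is to lower the probability of a single assignment to its tree bound while controlling the marginals on all the edges outside the tree. To describe this step, drop the label and define $I_G(z;\mu)$ as in (1). Flip coordinates so that $z=0$, and identify an assignment with its set $S$ of ones. Put $w_i=\mu_i(1)$ and $w_{ij}=\mu_{ij}(1,1)$. Substitution in (1) gives
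$$I_G(0;\mu)=[1-H]_+,\qquad H=\sum_iw_i-\max_T\sum_{ij\in T}w_{ij}.\tag{3}$$
Here $H$ is the Hunter–Worsley upper bound on $\mathbb P[S\neq\emptyset]$.

**Definition 2.** A *packing* is a nonnegative measure $\pi$ on nonempty subsets of $V$ such that $\mu^\pi_{ij}(a,b)\le\mu_{ij}(a,b)$ for all $ij\in E$ and all $(a,b)\ne(0,0)$.

**Lemma 4.2.** *There is always a packing of mass at least $2H/3$. The constant $2/3$ is best possible.*

By LP duality, $H$ is thus at most $3/2$ times the cost of any fractional cover of $\{S\ne\emptyset\}$ by the edge patterns $(1,0)$, $(0,1)$ and $(1,1)$.

The next lemma also controls the $(0,0)$ entries and the total mass. It provides two measures, so that their mixture can be normalized after the other classes are added.

**Lemma 4.3.** *Let $I=I_G(z;\mu)$. There are nonnegative measures $r^-$ and $r^+$, both with marginals between $\mu/2$ and $2\mu$, such that*
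$$|r^-|\le1\le|r^+|,\qquad r^-(z)=I/2,\qquad r^+(z)=I.$$

A mixture of $r^-$ and $r^+$ lies in $\mathcal Q_2(\mu)$ and gives $z$ probability at most $I$. Mixing it further with $p^*$ gives probability exactly $I$. In particular, on every graph the Hunter–Worsley bound $\min\{1,H\}$ is attained within $\mathcal Q_2(\mu)$.

### 4.2 Maximizing Probabilities with the Local Polytope

A *subcube* is a set $F=\prod_iF_i$ with $\emptyset\ne F_i\subseteq\{0,1\}$. Following [1], let $\mathcal M_L(F)$ be the cone of nonnegative edge tables $\tau_{ij}$ that are supported on $F_i\times F_j$ and agree on their single-vertex marginals. All these tables have the same total mass $Z(\tau)$.

On a tree, each $\tau\in\mathcal M_L(F)$ comes from a measure on $F$. With cycles this can fail even approximately: three bits cannot all disagree with one another, although the corresponding tables are locally consistent. For tables that add up to the marginals of a true distribution, however, the failure is bounded.

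**Lemma 4.4.** *Suppose that $\mu=\sum_k\tau^k$, where $\tau^k\in\mathcal M_L(F^k)$. Then there are nonnegative measures $q^k$, supported on $F^k$, such that*
$$|q^k|=Z(\tau^k)\quad\text{for all }k,\qquad\sum_k\mu^{q^k}\le2\mu.$$

For a union of possibly overlapping subcubes $U=F^1\cup\dots\cup F^m$, consider the polynomially sized LP
$$L(U)=\max\Big\{\sum_{k=1}^mZ(\tau^k):\ \tau^k\in\mathcal M_L(F^k),\ \sum_{k=1}^m\tau^k\le\mu\Big\}.\tag{4}$$
For $m=1$, this is the probability maximization LP of [1], now taken over an arbitrary graph.

**Theorem 4.5.** *For every $\varepsilon\in[0,1]$,*
$$(1-\varepsilon)W_0(U)+\varepsilon L(U)\ \le\ W_\varepsilon(U)\ \le\ (1+\varepsilon)L(U).$$
*In particular, $W_0(U)\le L(U)\le W_\varepsilon(U)/\varepsilon$ for $\varepsilon>0$.*

The first inequality can be written as $L-W_0\le(W_\varepsilon-W_0)/\varepsilon$. The error of the LP is therefore at most the sensitivity of the exact answer to relative errors in the marginals.

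### 4.3 Structured Prediction

In the structured setting, the event $D=\{(x,\bar y):\bar y\ne y\}$ is a union of $r$ subcubes. The $j$th of these fixes $X=x$ and $Y_j=1-y_j$. Combining the preceding results gives the following.

**Theorem 4.6.** *Let $I=I_G((x,y);\mu)$. On any connected graph, $I/(I+L(D))$, taken to be 1 if $L(D)=0$, is a bound of distortion 4.*

## 5 Optimality of the Bounds

The constants in Theorems 4.1 and 4.5 cannot be improved by any efficient method, and Theorem 4.1 has no analogue for larger alphabets.

**Theorem 5.1.** *Unless P = NP, none of the following tasks can be performed in polynomial time. This holds even if the input includes an explicit list of weighted assignments with marginals $\mu$.*

1. *For a fixed $K\in[1,2)$, computing a multiclass bound of distortion $K$ with binary features.*
2. *For fixed $\varepsilon\in(0,1)$ and $\gamma\in[1,1/\varepsilon)$, computing a number between $W_0(U)$ and $\gamma W_\varepsilon(U)$, even when $U$ is a single binary assignment.*
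3. *For any fixed $K\ge1$, computing a multiclass bound of distortion $K$ with features that take at most three values.*

## 6 Discussion

We determined the best distortion achievable in polynomial time for multiclass robust conditional probabilities with binary features. It equals two, and the spanning tree formula achieves it. This is a worst-case statement. As the opening example shows, stronger bounds can still help on particular instances with very accurate marginals.

The positive results extend to ordered variables with finitely many values, provided errors are measured on quadrant probabilities such as $\mathbb P[X_i>s,\ X_j\le t]$. Replace each variable by its threshold bits. Join consecutive bits of the same variable, and join all bits of adjacent variables. Zero marginals remain zero, so the distributions we construct are supported on valid encodings. There is no conflict with Theorem 5.1(3), which measures errors on individual table entries.

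We do not know whether the constant 4 in Theorem 4.6 can be reduced to 2. It would also be interesting to find natural families of graphs of unbounded treewidth on which distortion close to one can be achieved efficiently.

# Proofs

## A Notation and the Merge Tree

In Appendices A–C there is no label. We identify assignments with subsets of $V$, as in (3), and fix a distribution $p$ with marginals $\mu$. For $C\subseteq V$, write
$$u(C)=p(S\cap C\ne\emptyset).$$

Run Kruskal's algorithm, processing edges in nonincreasing order of $w_{ij}$, and let $T$ be the resulting tree. A *cluster* is a vertex set that is a component at some stage. Any two clusters are nested or disjoint.

Set $\operatorname{top}(\{i\})=w_i$ and $\operatorname{bot}(V)=0$. When an edge $e$ merges $C_1$ and $C_2$ into $C$, set
$$\operatorname{bot}(C_1)=\operatorname{bot}(C_2)=\operatorname{top}(C)=w_e.$$
The processing order and the inequalities $w_{ij}\le w_i$ give $\operatorname{bot}(C)\le\operatorname{top}(C)$. An edge leaving $C$ cannot be processed before the edge that merges $C$ into a larger cluster. Hence
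$$w_{ij}\le\operatorname{bot}(C)\qquad\text{whenever }ij\in E,\ i\in C,\ j\notin C.\tag{5}$$

The *merge tree* is the set of points
$$\Omega=\{(t,C):\ C\text{ a cluster},\ \operatorname{bot}(C)\le t\le\operatorname{top}(C)\}.$$
Let $\nu$ be the measure on $\Omega$ given by length on each segment. We call $t$ the *level* of the point $(t,C)$. A point $(t',C')$ is *above* $(t,C)$ if $C'\subsetneq C$, or if $C'=C$ and $t'\ge t$.

The points below $(t,C)$ form a path of length $t$. The points whose cluster contains $i$ form a path through the levels $[0,w_i]$, with one point at each level apart from finitely many merge levels.

Let $h(t,C)$ be the measure of the set of points above $(t,C)$, and put
$$H(C)=\sum_{i\in C}w_i-\sum_{e\in T,\ e\subseteq C}w_e.$$
At a merge along $e$, we have $H(C)=H(C_1)+H(C_2)-w_e$ and $u(C)\le u(C_1)+u(C_2)-w_e$. Induction over clusters therefore gives
$$h(t,C)=H(C)-t\ \ge\ u(C)-t,\qquad\nu(\Omega)=H.\tag{6}$$

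Call $(t,C)$ *light* if $u(C)\le2t$, and *heavy* otherwise. Every point above a light point is light, and the top point of every singleton is light. We regard measures on $\Omega$ also as measures on subsets of $V$, through the map $(t,C)\mapsto C$.

**Lemma A.1.** *For each edge $ij$, we have $\nu(i\in C,\ j\notin C)\le w_i-w_{ij}$. The restriction of $\nu$ to the light points is a packing.*

*Proof.* By (5), a point with $i\in C$ and $j\notin C$ has its level in $[w_{ij},w_i]$. This proves the first claim and handles the entries $(1,0)$ and $(0,1)$. If a light point has $i,j\in C$, then
$$w_i+w_j-w_{ij}\le u(C)\le2t\le w_i+w_j.$$
Such points therefore have measure at most $w_{ij}/2$, which handles the entry $(1,1)$. ∎

For $\theta\in(0,\infty]$, let $\Lambda_\theta$ be the set of light points with $h(t,C)\le\theta$. For $A\subseteq V$, let $\Omega_A$ be the set of points with $C\cap A=\emptyset$.

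**Lemma A.2.** *For every $A$ and $\theta$,*
$$\nu(\Omega_A\cap\Lambda_\theta)\ge\min\{\theta,\ \nu(\Omega_A)/2\}.$$
*Also, the points of $\Lambda_\theta$ whose cluster contains a given vertex have measure at most $\theta$.*

*Proof.* If $i\in C$, then $w_i-t\le h(t,C)$. This proves the second claim.

For the first, let $N=\Omega_A\setminus\Lambda_\theta$, and assume that $N$ is nonempty. By (6), every point of $N$ satisfies $h(t,C)>\min\{t,\theta\}$. Let $C_1,\dots,C_k$ be the inclusion-minimal clusters that occur in $N$. They are pairwise disjoint. Let $t_\ell$ be the supremum of the levels at which $C_\ell$ occurs in $N$. By continuity, $h(t_\ell,C_\ell)\ge\min\{t_\ell,\theta\}$.

All points strictly above $(t_\ell,C_\ell)$ lie in $\Omega_A\cap\Lambda_\theta$, and these sets of points are disjoint for different $\ell$. Every point of $N$ lies below some $(t_\ell,C_\ell)$. Consequently,
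$$\nu(\Omega_A\cap\Lambda_\theta)\ge\sum_\ell\min\{t_\ell,\theta\},\qquad\nu(N)\le\sum_\ell t_\ell.$$
If some $t_\ell\ge\theta$, the first measure is at least $\theta$. Otherwise it is at least $\nu(N)$, and hence at least $\nu(\Omega_A)/2$. ∎

## B Proof of Lemma 4.2

Lemmas A.1 and A.2 already give a packing of mass at least $H/2$. To reach $2H/3$, we mix in pieces of $p$ along the heavy part of the merge tree.

Call a nonnegative measure $\pi$ on nonempty subsets of $C$ *admissible at $(t,C)$* if it satisfies the packing inequalities on all edges inside $C$, and
$$\pi(i\in S)\le w_i-t\qquad\text{for all }i\in C.$$
For such a measure, write $m=|\pi|$ and $s=3m-2h(t,C)$. Call $\pi$ *full* if $m=h(t,C)$. At a light point, the restriction of $\nu$ to the points above it is admissible and full, by Lemma A.1.

We claim that every heavy point has an admissible measure satisfying
$$s+\min\{t,\ [u(C)-m]_+\}\ \ge\ 2t.\tag{7}$$
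Inequality (7) implies $s\ge t$. Also, a full measure satisfies (7) whenever $u(C)\ge2t$. Indeed, (6) then gives $s=m\ge t$, and we also have $s+[u(C)-m]_+\ge u(C)\ge2t$.

We prove the claim using two operations.

**Merging.** Suppose that $C=C_1\cup C_2$ is formed at level $t$ and that $(t,C)$ is heavy. For $\ell=1,2$, let $\pi_\ell$ be admissible at $(t,C_\ell)$. Assume that it is full if this point is light, and that it satisfies (7) otherwise.

The sum $\pi_1+\pi_2$ is admissible at $(t,C)$. To see this, take an edge $ij$ between $C_1$ and $C_2$. Its $(1,1)$ entry is zero. By (5), its $(1,0)$ entry is at most $w_i-t\le w_i-w_{ij}$, and the $(0,1)$ entry is symmetric.

The quantities $m$, $h$ and $s$ add under the merge, and (7) holds in each of three cases.

- If both points $(t,C_\ell)$ are light, the sum is full.
- If both are heavy, then $s=s_1+s_2\ge2t$.
- If only $(t,C_1)$ is heavy, then $s=s_1+m_2$. Since $u(C)\ge u(C_1)$, the minimum in (7) decreases by at most $m_2$.

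**Descending.** Suppose that $\pi$ is admissible and satisfies (7) at $(t,C)$, and let $\operatorname{bot}(C)\le t'<t$.

If $m\ge u(C)$, keep $\pi$. Here (7) says that $s\ge2t$, and the new value of $s$ is $s-2(t-t')\ge2t'$.

If $m<u(C)$, let $p_C$ be the law of $S\cap C$ under $p$, with its mass at $\emptyset$ removed. Thus $|p_C|=u(C)$. Define
$$\pi'=\frac{t'}t\,\pi+\Big(1-\frac{t'}t\Big)p_C.$$
The packing inequalities inside $C$ hold by convexity. Also,
$$\pi'(i\in S)\le\frac{t'}t(w_i-t)+\Big(1-\frac{t'}t\Big)w_i=w_i-t',$$
so $\pi'$ is admissible at $(t',C)$.

Put $\rho=(u(C)-m)/t$ and $\bar\rho=\min\{1,\rho\}$. Then (7) reads $s\ge(2-\bar\rho)t$. The new mass is $m'=m+\rho(t-t')$, so $u(C)-m'=\rho t'$. Since $3\rho\ge\bar\rho$,
$$s'=s+(3\rho-2)(t-t')\ge(2-\bar\rho)t'.$$
This is (7) at $(t',C)$.

**Induction.** Treat the clusters in order of formation. If the top point of $C$ is heavy, merge and then descend. If the top point is light but $C$ has heavy points, descend from the full measure at level $u(C)/2$. This proves the claim.

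At the root $(0,V)$, we obtain a packing that is full or satisfies (7). In either case, $3m-2H\ge0$.

**Sharpness.** Let $G$ be the complete graph on $\mathbb Z_{2k}$, and let $S$ be a uniformly random cyclic interval of length $k$. Then $w_i=1/2$. The largest edge weight is $1/2-1/(2k)$, attained by consecutive vertices, so $H=3/2-1/(2k)$.

A packing gives no mass to $V$, since antipodal vertices have $w_{ij}=0$. Every other nonempty set has $i\in S$ and $i+1\notin S$ for some $i$. These $2k$ patterns have probability $1/(2k)$ each, so every packing has mass at most one. ∎

## C Proof of Lemma 4.3

Let $\alpha=p(\emptyset)$ and $\Delta=\alpha-I$. Since $1-\alpha=u(V)\le H$, we have $\Delta\ge0$. If $\Delta=0$, take $r^-=p/2$ and $r^+=p$.

Assume now that $\Delta>0$. Put $p'=p-\Delta\delta_\emptyset$, so that $p'(\emptyset)=I$ and $|p'|=1-\Delta$. When considering an edge $ij$, write $c=\mu_{ij}(0,0)$, and note that $c\ge\alpha\ge\Delta$.

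Every packing gives mass at most $1-c\le1-\alpha$ to the sets that meet $\{i,j\}$. By Lemma A.1, the points of $\Omega$ whose cluster meets $\{i,j\}$ have measure at most $w_i+w_j-w_{ij}=1-c$. Therefore
$$\nu(\Omega_{\{i,j\}})\ge H-1+\alpha\ge\Delta.\tag{8}$$

**Case 1: $\alpha\le1/2$.** We first construct a packing $\sigma$ such that
$$\Delta\le|\sigma|\le\tfrac32\Delta,\qquad\mu^\sigma_{ij}(0,0)\ge\tfrac12\Delta\quad\text{for all }ij\in E.\tag{9}$$
Set $\theta=\Delta/2$ and start with the restriction of $\nu$ to $\Lambda_\theta$. By (8) and Lemma A.2, it gives mass at least $\theta$ to the sets avoiding any given edge, and at most $2\theta$ to the sets meeting that edge.

If its total mass exceeds $3\theta$, scale it down to $3\theta$. At least $\theta$ still avoids each edge. If its total mass is less than $2\theta$, add a suitable fraction of $\nu$ on the remaining light points to reach $2\theta$. Enough mass is available: we have $H\ge1-I\ge2\alpha-I\ge2\Delta$, so Lemma A.2 gives $\nu(\Lambda_\infty)\ge H/2\ge\Delta$. The result is a packing by Lemma A.1, and it satisfies (9).

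Now define
$$r^-=\tfrac12p'+\sigma,\qquad r^+=p'+\sigma.$$
Their values at $\emptyset$ are $I/2$ and $I$, and $|r^-|\le\frac12+\Delta\le1\le|r^+|$. Every marginal entry other than $(0,0)$ lies between one half and twice its value in $\mu$. The $(0,0)$ entries lie in $[c/2,\ c/2+\Delta]$ and $[c-\Delta/2,\ c+\Delta/2]$, respectively. Both intervals are contained in $[c/2,2c]$.

**Case 2: $\alpha>1/2$.** Let $\sigma^-$ be the restriction of $\nu$ to the light points, scaled down to mass $(1+\Delta)/2$ if its mass is larger than that. Its $(0,0)$ entries are at least $\Delta/2$. Without scaling, this follows from (8) and Lemma A.2. With scaling, it follows from $(1+\Delta)/2-(1-\alpha)\ge\Delta/2$.

Set $r^-=p'/2+\sigma^-$. Then $|r^-|\le1$ and $r^-(\emptyset)=I/2$. Its $(0,0)$ entries lie in $[c/2,1]\subseteq[c/2,2c]$. Its other entries lie between $1/2$ and $3/2$ times their values in $\mu$.

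Next, rescale the packing of Lemma 4.2 to a measure $\sigma^+$ of mass $1-I$. Since $0<1-I\le H$, the scaling factor is at most $3/2$. Set
$$r^+=\big(I\delta_\emptyset+\sigma^+\big)+\tfrac12\big(p-\alpha\delta_\emptyset\big).$$
Then $|r^+|\ge1$ and $r^+(\emptyset)=I$. Its entries other than $(0,0)$ lie between one half and twice their values in $\mu$.

The first bracket is a probability distribution. Its $(0,0)$ entry is at least $1-\frac32(1-\alpha)\ge\alpha/2$ and at most $1\le2\alpha$. The second term contributes $(c-\alpha)/2$, so the sum lies in $[c/2,2c]$. ∎

## D Proof of Theorem 4.1

If $M=0$, every distribution in $\mathcal Q_2(\mu)$ vanishes on $(x,\bar y)$ for all $\bar y\ne y$, and the theorem is immediate. Assume that $M>0$, and write $I=I_G(x,y;\mu)$.

Every $p\in\mathcal P(\mu)$ has $p(x,y)\ge I$, by (3) and (6) applied within class $y$. It also has $\sum_{\bar y\ne y}p(x,\bar y)\le M$. Hence $B\le R_1$.

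For the other direction, apply Lemma 4.3 to $p^*(\cdot\mid y)$ and the assignment $x$. Multiply the two resulting measures by $p^*(y)$, place them on class $y$, and call them $r_y^-$ and $r_y^+$. If $p^*(y)=0$, take both to be zero.

Let $p_o$ be the restriction of $p^*$ to the other classes, and define
$$d=\sum_{\bar y\ne y}\Big(\min_{ij\in E}\mu_{ij}(x_i,x_j,\bar y)\Big)\delta_{(x,\bar y)}.$$
Then $\mu^d\le\mu^{p_o}$ and $|d|=M\le|p_o|$. The measures
$$q^-=r_y^-+\tfrac12(p_o+d),\qquad q^+=r_y^++p_o+d$$
thus have marginals between $\mu/2$ and $2\mu$, and $|q^-|\le1\le|q^+|$.

Choose $\lambda\in[0,1]$ so that $q=(1-\lambda)q^-+\lambda q^+$ has mass one. Then $q\in\mathcal Q_2(\mu)$, and
$$q(x,y)=\frac{1+\lambda}2\,I,\qquad\sum_{\bar y\ne y}q(x,\bar y)\ge\frac{1+\lambda}2\,M>0.$$
So $q(y\mid x)\le B$. Finally, take $p\in\mathcal P(\mu)$ with $p(x)>0$. The conditional probability is continuous on the segment from $q$ to $p$, so it equals $B$ somewhere on this segment. ∎

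## E Proofs of Lemma 4.4 and Theorems 4.5 and 4.6

### E.1 Proof of Lemma 4.4

The masses $Z(\tau^k)$ sum to one. Independently draw an index $k$ with probability $Z(\tau^k)$, a uniform threshold $\theta\in[1/2,1)$, and a sample $z\sim p^*$.

A *literal* is a statement that a given variable takes a given value. For a literal $a$, let $\xi_a$ be its probability under $\tau^k/Z(\tau^k)$. Call $a$ *forced* if $\xi_a>\theta$. At most one of the two literals of a variable is forced, and we call the variable *free* if neither is. Output the assignment that satisfies all forced literals and agrees with $z$ on the free variables.

The literals defining $F^k$ have $\xi_a=1$, so the output lies in $F^k$. Let $q^k(z')$ be the probability that the index is $k$ and the output is $z'$. It remains to bound the marginals of the output.

Fix literals $a,b$ on the two ends of an edge. Let $\mu(a,b)$ and $\xi_{ab}$ be their joint probabilities under $\mu$ and under $\tau^k/Z(\tau^k)$. Then
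$$\mathbb E_k\,\xi_a=\mu(a),\qquad\mathbb E_k\,\xi_{ab}=\mu(a,b),\qquad\xi_{ab}\ge[\xi_a+\xi_b-1]_+.$$
Put $\beta=\max\{1/2,\mu(a),\mu(b)\}$. The output can satisfy both literals in two ways.

**At least one of $a,b$ is forced.** Condition on $k$, and assume by symmetry that $\xi_a\ge\xi_b$.

If $\xi_b\ge1/2$, both literals are forced with probability $2\xi_b-1$. With probability $2(\xi_a-\xi_b)$, the literal $a$ is forced and the other variable is free. Since $2\beta\ge1$, the contribution is at most
$$2\xi_b-1+2\beta(\xi_a-\xi_b)\le2\beta(\xi_a+\xi_b-1)\le2\beta\xi_{ab}.$$

If $\xi_b<1/2$, we need $1-\xi_b\le\theta<\xi_a$, and $z$ must satisfy $b$. The contribution is at most $2\beta[\xi_a+\xi_b-1]_+\le2\beta\xi_{ab}$.

Averaging over $k$ gives at most $2\beta\mu(a,b)$.

**Both variables are free.** Given $k$, this has probability at most $\min\{1,\ 2(1-\xi_a),\ 2(1-\xi_b)\}$. Its overall probability is therefore at most $2(1-\beta)$. It is independent of $z$, so the contribution is at most $2(1-\beta)\mu(a,b)$.

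The two contributions add up to at most $2\mu(a,b)$. ∎

### E.2 Proof of Theorem 4.5

Given $q\in\mathcal P_\varepsilon(\mu)$, split its restriction to $U$ into measures supported on $F^1,\dots,F^m$. Their marginals, divided by $1+\varepsilon$, are feasible for (4). This proves the upper bound.

For the lower bound, take an optimal solution of (4). The remainder $\tau^0=\mu-\sum_{k\ge1}\tau^k$ lies in $\mathcal M_L(\{0,1\}^V)$. Lemma 4.4 gives a distribution $q=\sum_{k\ge0}q^k$ with $q(U)\ge L(U)$ and $0\le\mu^q\le2\mu$. If $p\in\mathcal P(\mu)$ attains $W_0(U)$, then $(1-\varepsilon)p+\varepsilon q$ lies in $\mathcal P_\varepsilon(\mu)$ and gives $U$ at least the required probability. ∎

### E.3 Proof of Theorem 4.6

If $L(D)=0$, then $R_1=1$ and there is nothing more to prove. Otherwise, validity follows because every $p\in\mathcal P(\mu)$ has $p(x,y)\ge I$ and $p(D)\le L(D)$.

Lemma 4.3 gives $q_1\in\mathcal Q_2(\mu)$ with $q_1(x,y)\le I$. Apply Lemma 4.4 as in Section E.2, with $U=D$, and let $q_2=\sum_{k\ge1}q^k$. This measure is supported on $D$, has mass $L(D)\le1$, and satisfies $\mu^{q_2}\le2\mu$. Hence
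$$q=\frac{q_1+q_2}{1+L(D)}$$
lies in $\mathcal Q_4(\mu)$, and $q(y\mid x)\le I/(I+L(D))$. ∎

## F Proof of Theorem 5.1

### F.1 Binary Variables

The fractional chromatic number $\chi_f(J)$ of a graph $J$ is the least total weight of a nonnegative weighting of its independent sets that covers each vertex with weight at least one. By passing to subsets, we may take every vertex to be covered with weight exactly one. We use two published results.

- Approximating $\chi_f$ within any constant factor is NP-hard [14].
- For finite graphs, $\chi_f(J\times J')=\min\{\chi_f(J),\chi_f(J')\}$ [15]. Here $(v,c)$ and $(v',c')$ are adjacent in $J\times J'$ when $vv'$ is an edge of $J$ and $cc'$ is an edge of $J'$.

Fix $\delta\in(0,1)$. Suppose that an efficient test, given $J$ and an integer $k\ge3$, distinguishes $\chi_f(J)\le\delta k$ from $\chi_f(J)\ge k$. Running it on successive values of $k$ approximates $\chi_f$ within a constant factor, which implies P = NP. We may assume that $J$ is connected and has an edge.

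Let $G$ be the product of $J$ with the complete graph on $k$ vertices. It is connected. Let $p$ be uniform on the indicator vectors of the $k$ independent sets $V(J)\times\{c\}$, and let $\mu=\mu^p$. A distribution has marginals $\mu$ exactly when it is supported on independent sets and includes each vertex with probability $1/k$. By [15], we have the following two cases.

- **Small case.** If $\chi_f(J)\le\delta k$, divide an optimal fractional coloring of $G$ by $k$ and put the remaining mass on $0$. This gives a distribution in $\mathcal P(\mu)$ with mass at least $1-\delta$ at $0$.
- **Large case.** If $\chi_f(J)\ge k$, then $\chi_f(G)=k$. Any measure on independent sets that covers every vertex with weight at least $\kappa/k$ therefore has mass at least $\kappa$ outside $0$.

**Part 2.** Take $U=\{0\}$ and $\delta<1-\gamma\varepsilon$. In the small case, $W_0(U)\ge1-\delta$. In the large case, taking $\kappa=1-\varepsilon$ gives $\gamma W_\varepsilon(U)\le\gamma\varepsilon<1-\delta$. Any number between $W_0(U)$ and $\gamma W_\varepsilon(U)$ distinguishes the two cases.

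**Part 1.** Choose positive rationals $\eta,\delta$ with $\eta+\delta<2-K$. With probability $\eta$, let the label be $y$ and the features be $0$. Otherwise, let the label be $\bar y$ and draw the features from $p$. The query is $x=0$.

In the small case,
$$R_1\le\frac{\eta}{\eta+(1-\eta)(1-\delta)}\le\frac\eta{1-\delta}.$$
In the large case, every $q$ within a factor of $K$ of these multiclass marginals has $q(0,y)\ge\eta/K$ and $q(X\ne0)\ge(1-\eta)/K$. Thus
$$R_K\ge\frac{\eta/K}{1-(1-\eta)/K}=\frac\eta{K-1+\eta}>\frac\eta{1-\delta}.$$
A bound of distortion $K$ distinguishes the two cases. ∎

### F.2 Ternary Variables

We reduce from 3-colorability of a connected graph $J$ with $n\ge2$ vertices, $m$ edges and degrees $d_v$.

Each vertex $v$ has a state in $\{0,*,1,2,3\}$, where $1,2,3$ are colors. We encode the state by four features $X_v^1,\dots,X_v^4$, which record its block in the respective partitions
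$$\{0\},\{*,1,2,3\};\qquad\{0\},\{*\},\{1,2,3\};\qquad\{0,*\},\{1\},\{2,3\};\qquad\{0,*,1\},\{2\},\{3\}.$$
There is one further binary feature $g$. The graph $G$ contains the path $g,X_v^1,X_v^2,X_v^3,X_v^4$ for every $v$. For every edge $vv'$ of $J$, it also contains the edges $X_v^\ell X_{v'}^\ell$ for $\ell=2,3,4$.

Let $x$ be the assignment with $g=1$ and all states equal to $*$. There are two equally likely labels. Under $\bar y$, the features always equal $x$. Under $y$, they follow a mixture with these weights:

- weight 1 on $x$;
- for each edge of $J$, weight 1 on $g=0$, with uniformly random distinct colors at its two ends and state $0$ elsewhere;
- weight $m$ on $g=0$ and all states $0$.

Suppose that $J$ has a proper 3-coloring. Consider a second mixture:

- weight 1 on $g=1$ and this coloring, with its colors uniformly permuted;
- weight 1 on $g=0$ and all states $*$;
- for each $v$, weight $d_v-1$ on $g=0$, with a uniform color at $v$ and state $0$ elsewhere;
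- weight $n-1$ on $g=0$ and all states $0$.

Both mixtures have total weight $2m+1$. On an edge $vv'$ of $J$, both give weight 1 to $(*,*)$ and weight 1 to uniformly random distinct colors. Both give weight $d_v-1$ to a uniform color at $v$ alone, and weight $d_{v'}-1$ to a uniform color at $v'$ alone. The remaining weight is on $(0,0)$. In both mixtures, $g=1$ has weight 1 and implies that the state of $v$ is nonzero, while $g=0$ together with a nonzero state at $v$ has weight $d_v$.

The two mixtures therefore have the same marginals on $G$. The second gives no mass to $x$, so $R_1=0$.

Now suppose that $J$ is not 3-colorable, and let $q\in\mathcal Q_K(\mu)$. Consider an assignment in the support of $q$ with label $y$ and $g=1$. It avoids all zero entries of $\mu$. The edges along the paths force it to encode a valid nonzero state at each vertex. The edges $X_v^2X_{v'}^2$ and the connectivity of $J$ force these states to be all $*$ or all colors. In the second case, the edges $X_v^3X_{v'}^3$ and $X_v^4X_{v'}^4$ force the coloring to be proper, which is impossible.

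The assignment is therefore $x$, and
$$q(x,y)=q(g=1,\ Y=y)\ge\frac1{2K(2m+1)}.$$
Hence $R_K>0$. A bound of distortion $K$ is thus zero exactly when $J$ is 3-colorable. ∎
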